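\documentclass[12pt,hidelinks]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\DReg}{\mathsf{DRegret}}
\newcommand{\Acur}{\mathcal{A}^{\mathrm{Curation}}}
\newcommand{\Apool}{\mathcal{A}^{\mathrm{Pool}}}
\newcommand{\Stot}{S_{\mathrm{total}}}

\title{A Race to the Bottom:\\ A Short Proof of Logarithmic Regret in DeFi Lending}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curated lending protocols in decentralized finance (DeFi) set interest rates by adjusting the supply of lendable assets.
Chitra modeled this as online learning and gave an $O((\log T)^2)$ bound on revenue regret over $T$ rounds, using a game between curators, curvature estimates, and the theory of strongly convex losses.
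We give an elementary proof that uses none of these.
One counting inequality shows that gradient steps on revenue bring the supply to its minimum within a fixed number of rounds, and no regret accrues afterwards.
The proof needs fewer assumptions, also bounds dynamic regret, and gives $O(\log T)$ when loans that exceed the available supply are refused.
We also show that the bound is false if curators follow their private profit in place of the revenue objective used in the original proof.
\end{abstract}

\section{Introduction}
A DeFi lending protocol charges borrowers a rate that rises with utilization, the fraction of supplied assets out on loan.
In pooled protocols such as Aave, the supply is largely passive.
In protocols such as Morpho and Euler, agents called \emph{curators} move it in response to demand.

\paragraph{Curation as Online Learning.}
Chitra~\cite{chitra} compared the two designs by their regret, the revenue lost relative to the best supply in hindsight.
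His main result~\cite[Claim 5.2]{chitra} says that if loans are small and short, then curation has regret $O((\log T)^2)$ except with probability $O(1/T)$.
His argument bounds the supply from below through convergence to equilibrium in a pro-rata game.
It then controls the sizes and durations of all $T$ loans, estimates the gradient and curvature of the loss, and applies the logarithmic regret theorem of Hazan, Agarwal, and Kale~\cite{hak}.
The last step has a gap, because the loss in question is concave (see \S\ref{sec:background}).

\paragraph{Related Work.}
We know of no other proof of this result, but both of our ingredients have precedents.
Projected gradient methods are known to reach a nondegenerate boundary optimum in finitely many steps~\cite{bertsekas,burke}.
In online learning, Huang et al.~\cite{huang} and Anderson and Leith~\cite{anderson} obtain constant regret for i.i.d.\ linear losses by showing that the iterates settle on a vertex.
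We follow the same plan, with no independence assumption.
Our counting inequality is a weighted form of the double counting behind Little's law~\cite{little}.
What we add is the observation that, by this count, a lower bound on demand gives a deterministic deadline for reaching the optimum.
The private incentives in Example 1 belong to the theory of pro-rata games~\cite{johnson}, and are studied for lenders in~\cite{baude,khan}.

\paragraph{This Paper.}
Claim~\ref{claim:main} is Chitra's bound with explicit constants, and Appendix~\ref{app:main} contains its entire proof.
The same argument handles variable rates and shows that pools have linear regret.

The statement in~\cite{chitra} does not specify the curators' update rule.
We use the one analyzed in its proof, namely gradient steps on protocol revenue~\cite[\S3.1, \S3.2.1, App.~B]{chitra}.
We allow any number of curators, any starting point, and any step sizes of order $1/t$ or larger.
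Two other readings are possible: curators might maximize private profit, as~\cite[Assumption 5.5]{chitra} suggests, or regret might count loans that the protocol refused.
We show in \S\ref{sec:examples} that the statement is false under each of them.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $H_k=1+\frac12+\dots+\frac1k$.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on the model parameters, which are fixed as $T$ grows.

\section{Background on Online Learning}\label{sec:background}
\paragraph{Regret and Dynamic Regret.}
In round $t$, an algorithm $\mathcal A$ picks a point $S(t)$ in a set $K$, then sees a payoff function $f_t$ and earns $f_t(S(t))$.
As in~\cite[\S2]{chitra}, we set
\begin{align*}
\Reg(\mathcal A,T)&=\max_{S\in K}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S(t)),\\
\DReg(\mathcal A,T)&=\sum_{t=1}^T\max_{S\in K} f_t(S)-\sum_{t=1}^T f_t(S(t)).
\end{align*}
The first quantity never exceeds the second.

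\paragraph{Known Bounds.}
If the losses $-f_t$ are $\mu$-strongly convex with gradients bounded by $G$, then projected gradient descent with steps $1/(\mu t)$ has regret $O((G^2/\mu)\log T)$~\cite{hak}.
In lending, the loss has the form $-a_t/S$ with $a_t\ge0$.
It is concave, and it vanishes in every repayment round, so this theorem does not apply.
We use no general regret bound.

\section{Lending Protocols with a Single Borrowable Asset}
\subsection{Single-Dimensional Model}
We recall the model of~\cite[\S3.2]{chitra}.

\paragraph{Supply Process.}
Curator $n\in[N]$ has capacity $S_n$ and allocates $x_{n,t}\in[0,S_n]$ in round $t$.
The supply is $S(t)=\sum_n x_{n,t}$, and $\Stot=\sum_n S_n$.
An allocation is feasible if its supply lies in $K=[S_{\min},S_{\max}]$.

\paragraph{Demand Arrival Process.}
Each round holds at most one event.
An arrival has size $\ell_t>0$ and integer duration $\tau_t\ge1$.
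In all other rounds, including repayments, $\tau_t=0$.
The outstanding demand and the weight of round $t$ are
\[
D(t)=\sum_{s\,:\,1\le s\le t<s+\tau_s}\ell_s,\qquad w_t=\ell_t\tau_t\ge0 .
\]
Loans may depend arbitrarily on each other and on the curators' choices.

\paragraph{Fixed Interest Pricing.}
A loan arriving in round $t$ locks in the rate $\kappa D(t)/S(t)$, where $\kappa>0$.
The revenue of the round, as a function of supply, is therefore
\begin{equation}\label{eq:revenue}
f_t(S)=\frac{\kappa D(t)\,w_t}{S}.
\end{equation}
Its negative is the loss in~\cite[App.~B]{chitra}.

The model also has a \emph{capacity rule}, which refuses any loan that would lift demand above $S(t)$.
We treat the model both with and without this rule, and record a refused loan as $\ell_t=\tau_t=0$.
Under the rule, $D(t)\le S(t)$ at each arrival, so $D(t)\le S_{\max}$ always.
Truncating the rate at $\kappa$, as~\cite{chitra} does, then leaves the curators' revenue unchanged and can only lower the benchmark.
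Our fixed rate upper bounds thus cover truncated rates too.

\paragraph{Variable Interest Pricing.}
Here a loan arriving in round $s$ pays the current rate $\kappa D(t)/S(t)$ in each round $t=s,\dots,s+\tau_s$.
The revenue collected in round $t$ is~\eqref{eq:revenue} with $w_t$ replaced by
\[
v_t=\sum_{s\,:\,\ell_s>0,\ s\le t\le s+\tau_s}\ell_s .
\]

\paragraph{Pooled vs.\ Curated Models.}
The algorithm $\Apool$ keeps its supply constant.
The algorithm $\Acur$ starts at any feasible allocation and updates
\begin{equation}\label{eq:update}
x_{n,t+1}=\max\bigl\{0,\ x_{n,t}+\eta_{n,t}f_t'(S(t))\bigr\},\qquad \eta_{n,t}\ge\eta/t,
\end{equation}
where $\eta>0$ is a constant.
If this would take the supply below $S_{\min}$, any feasible allocation with supply exactly $S_{\min}$ is used instead.
For $N=1$ this is projected gradient descent on $-f_t$.

\subsection{Examples}\label{sec:examples}
These examples refute the two other readings from the introduction, and are not used in the proofs.
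Both have fixed rates, $\kappa=1$, $S_{\min}=2$, and the following loan requests:
\begin{itemize}
\item size $1$ and duration $4$ at $t=1$;
\item size $1$ and duration $5$ at $t=4,8,12,\dots$;
\item size $L$ and duration $1$ at $t=2,6,10,\dots$.
\end{itemize}
Repayments fall in distinct odd rounds, $D(t)\ge1$ throughout, and sizes and durations are bounded.
Hence Assumptions 5.1--5.4 of~\cite{chitra} hold.

\paragraph{Example 1: Private profit can cause $\Omega(T)$ regret.}
Take $L=1$, $S_{\max}=3$, and three curators of capacity $1$.
Since $D(t)\le2$, nothing is refused or truncated.
Let $R(t)$ be the revenue through round $t$.
Each curator receives a pro-rata share of it and pays $C(y)=y/9$ on idle capital $y$.
As $R(t)\ge1/3$, the conditions $C'(0)\le c^\star S_n$ and $R(t)\ge c^\star S(t)$ of~\cite[Assumption 5.5]{chitra} hold with $c^\star=1/9$.
When the other two allocate everything, a curator who allocates $x$ has profit
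\[
\frac{x}{2+x}\,R(t-1)+\frac{x}{(2+x)^2}\,D(t)w_t-\frac{1-x}{9},
\]
which is increasing on $[0,1]$.
Curators who start fully allocated therefore remain so, under gradient steps on profit and under best responses.
After round $1$, the terms $D(t)w_t$ sum to $12$ over any four consecutive rounds.
The regret thus grows by $12(\frac12-\frac13)=2$ every four rounds.

\paragraph{Example 2: Counting refused loans can cause $\Omega(T)$ regret.}
Take $L=9$, the capacity rule, and one curator with capacity $S_{\max}=10$ and no costs, so that profit equals revenue.
By Appendix~\ref{app:main}, the supply equals $2$ after a constant number of rounds.
From then on the large loans are refused, and the curator earns $5$ every four rounds.
A constant supply of $10$ would accept every request and earn $1+9=10$.
So the benchmark has to be evaluated on the loans actually made, as in~\eqref{eq:revenue}.
The issue does not arise when the curators refuse nothing, which is the regime analyzed in~\cite[App.~B]{chitra}.

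\section{Main Results}
\subsection{Assumptions}
We use Assumptions 5.1, 5.2, and 5.4 of~\cite{chitra}.
Its conditions on loan increments and curator costs are not needed for the dynamics~\eqref{eq:update}.

\begin{assumption}[Bounded supply]\label{as:supply}
For all $t$, $0<S_{\min}\le S(t)\le S_{\max}$.
\end{assumption}

\begin{assumption}[Minimum demand]\label{as:demand}
For all $t\in[T]$, $D(t)\ge D_{\min}>0$.
\end{assumption}

\begin{assumption}[Reset condition]\label{as:reset}
There are $\epsilon,c>0$ such that $\Prob[w_t>z\Stot]\le e^{-cz}$ for all $t\in[T]$ and $z\ge\epsilon$.
\end{assumption}

\subsection{Single Borrowable Asset}
\paragraph{Fixed Interest Rate.}
Let $m$ be the least positive integer such that
\begin{equation}\label{eq:m}
H_m\ge\frac{S_{\max}^3}{\eta\kappa D_{\min}^2}.
\end{equation}
It exists because the harmonic series diverges, and it does not depend on $T$ or $N$.

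\begin{claim}\label{claim:main}
Suppose Assumptions~\ref{as:supply}--\ref{as:reset} hold.
For $\delta\in(0,1)$, put $B=m\Stot\max\{\epsilon,\,c^{-1}\log(m/\delta)\}$.
With probability at least $1-\delta$,
\[
\Reg(\Acur,T)\le\DReg(\Acur,T)\le\frac{\kappa B^2}{S_{\min}},
\]
and under the capacity rule $B^2$ may be replaced by $BS_{\max}$.
In particular, with probability at least $1-1/T$, both regrets are $O((\log T)^2)$, and under the capacity rule they are $O(\log T)$.
\end{claim}

We prove this in Appendix~\ref{app:main}.
It gives Claim 5.2 of~\cite{chitra}, as well as the $O(\log T)$ rate that~\cite{chitra} asserts under sub-Gaussian tails.
It also gives the dynamic regret bound of~\cite[Claim 5.3]{chitra} without the extra hypothesis or the $o(T)$ term.

The constant $m$ grows exponentially in $1/\eta$, but it is small at the step size suggested by~\cite{hak}.
Take $\eta=1/\mu$, where $\mu=2\kappa D_{\min}^2/S_{\max}^3$ is the least curvature of $\kappa D_{\min}^2/S$ on $K$.
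Then~\eqref{eq:m} reads $H_m\ge2$, so $m=4$.

\paragraph{Variable Interest Rate.}
For variable rates, \cite[Claim 5.4]{chitra} states a bound of order $(\log T)^4$ under a further concentration assumption.
Appendix~\ref{app:variable} shows the following without that assumption.

\begin{claim}\label{claim:variable}
Claim~\ref{claim:main} holds for variable rates, with both bounds doubled.
\end{claim}

\paragraph{Pooled Supply.}
The other half of the comparison, proved in Appendix~\ref{app:pool}, holds for every loan sequence with revenue~\eqref{eq:revenue}.

\begin{claim}\label{claim:pool}
Under Assumptions~\ref{as:supply} and~\ref{as:demand}, a pool with constant supply $S>S_{\min}$ has
\[
\Reg(\Apool,T)\ge\kappa D_{\min}^2\Bigl(\frac1{S_{\min}}-\frac1S\Bigr)T .
\]
\end{claim}

\section{Conclusions and Future Directions}
Curation has low regret in this model because the smallest feasible supply is optimal in every round, and steady demand takes gradient learners there in bounded time.
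Curvature and competition play no part, and Example 1 shows that competition can keep supply away from the optimum.
Our argument does not address the multi-asset extension in~\cite{chitra}, where the best allocation can change between rounds.
Demand that responds to rates would also need a different argument, since the optimal supply could then be interior.

\appendix
\section{Proof of Claim~\ref{claim:main}}\label{app:main}
Since $f_t'\le0$, the point $S_{\min}$ maximizes every $f_t$, and the supply stays at $S_{\min}$ once it gets there.
We show that it gets there by round $m+1$.

Suppose that $T>m$ and $S(m+1)>S_{\min}$.
Then the first $m$ updates all followed~\eqref{eq:update}, and some curator $n$ has $x_{n,m+1}>0$.
An allocation that reaches zero under~\eqref{eq:update} stays at zero, so this curator took all $m$ steps in full.
A loan arriving in round $s$ adds $\ell_s$ to $D(t)$ in $\tau_s$ rounds, each with $t\ge s$.
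Hence
\begin{equation}\label{eq:count}
\sum_{s=1}^m\frac{w_s}{s}\ \ge\ \sum_{t=1}^m\frac{D(t)}{t}\ \ge\ D_{\min}H_m .
\end{equation}
Adding up the curator's steps, and using~\eqref{eq:count} and then~\eqref{eq:m}, we get the contradiction
\[
S_{\max}\ >\ x_{n,1}-x_{n,m+1}
\ =\ \sum_{t=1}^m\eta_{n,t}\frac{\kappa D(t)w_t}{S(t)^2}
\ \ge\ \frac{\eta\kappa D_{\min}}{S_{\max}^2}\sum_{t=1}^m\frac{w_t}{t}
\ \ge\ S_{\max}.
\]

So only the first $k=\min\{m,T\}$ rounds contribute to regret.
With $W=w_1+\dots+w_k$,
\[
\DReg(\Acur,T)\ \le\ \sum_{t=1}^k f_t(S_{\min})\ \le\ \frac{\kappa W}{S_{\min}}\max_{t\le k}D(t).
\]
For $t\le k$ we have $D(t)\le W$, because every loan has duration at least $1$.
Under the capacity rule we also have $D(t)\le S_{\max}$.
Finally, Assumption~\ref{as:reset} with $z=B/(m\Stot)$ gives $\Prob[w_t>B/m]\le\delta/m$.
By a union bound over $t\le k$, we have $W\le B$ with probability at least $1-\delta$.
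This gives both bounds, and $\delta=1/T$ gives $B=O(\log T)$. \qed

\section{Proof of Claim~\ref{claim:variable}}\label{app:variable}
Since $v_t\ge D(t)$, inequality~\eqref{eq:count} holds with $v$ in place of $w$.
As in Appendix~\ref{app:main}, only the first $k$ rounds contribute to regret, which is therefore at most $(\kappa/S_{\min})\max_{t\le k}D(t)\sum_{t\le k}v_t$.
A loan arriving in round $s$ appears in $\tau_s+1\le2\tau_s$ of the sums $v_t$, so $\sum_{t\le k}v_t\le2W$.
The bounds on $D(t)$ and $W$ are unchanged. \qed

\section{Proof of Claim~\ref{claim:pool}}\label{app:pool}
The count in~\eqref{eq:count}, taken without weights, gives $\sum_{t\le T}w_t\ge\sum_{t\le T}D(t)\ge D_{\min}T$.
The regret equals $\kappa(1/S_{\min}-1/S)\sum_{t\le T}D(t)w_t$, and $D(t)\ge D_{\min}$ gives the claim. \qed

\end{document}
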